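\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,natbib,geometry,times}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ps}{\pi^\star}
\newcommand{\uavg}{u_{\mathrm{avg}}(T)}

\title{Securing Equal Share without Seeing the Cards:\\ The Price of Private Information in Multiplayer Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many games a newcomer must play to earn an equal share in a multiplayer game with private information, when it sees only what is visible from its own seat. Ge, Wang, Li and Jin (2024) proposed equal share as the objective for multiplayer games and attained it in normal-form games with observed actions. Their setting leaves out Poker, where the tree is enormous and folded cards are never shown. We prove that if each seat has at most $K$ private types and the opponents follow a common unknown policy from a class $\Pi$, then $O(K^2\log|\Pi|/\varepsilon^2)$ games suffice to come within $\varepsilon$ of an equal share. The bound has no further dependence on the number of players, the horizon, or the public game tree. It needs no replays and no observability, coverage or independence assumption. We also prove that it is optimal in the worst case up to a factor $O(\log^2 K)$, so each private bit essentially quadruples the cost of learning. In contrast, competing with the best response can take $\Omega(|\Pi|)$ games even when $K=1$. The main idea is to explore by playing as a neighboring seat expects one to play. We also give online guarantees against opponents who adapt at any speed within a class of rules, and against arbitrary populations of policies from $\Pi$.
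\end{abstract}

\section{Introduction}

AI systems now play six-player Poker \citep{brown}, Mahjong \citep{suphx} and Diplomacy \citep{bakhtin} at the level of strong humans. With more than two players, however, an equilibrium strategy does not protect its user from losing. \citet{ge} therefore proposed a different objective. In a constant-sum game with random seating, a learner should earn at least an \emph{equal share} of the total payoff. They showed that this requires opponents who use a common strategy and a learner who models that strategy. They then gave algorithms for normal-form games in which the opponents' actions are observed.

The games that motivate the objective do not provide such feedback. A sequential game can be written in normal form, but an action is then a complete contingent plan. A Poker player sees one line of play and usually does not see the cards behind it. She cannot even collect the pairs of situations and actions that behavior cloning needs. From her seat, the table is an unknown partially observable environment, and such environments are intractable to learn in general. This raises our first question:

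\begin{center}
\textbf{Can an equal share be learned \emph{from one's own seat}, in a game too large to explore?}
\end{center}

A game can be large because of its public histories or because of what each player holds in private. In no-limit Texas hold'em the public histories are astronomically many, while a player has one of $1326$ hands. Bounds in terms of information sets multiply these two numbers. Separating them leads to our second question:

\begin{center}
\textbf{What is the \emph{price of private information} for securing an equal share?}
\end{center}

This paper answers both questions. Let $K$ bound the number of private types of one seat, and let $\Pi$ be a class containing the opponents' policy. Games with $b$ bits of private signals and hidden moves per seat are included, with $K=2^b$. Our contributions are as follows.

1. We reduce equal share to \emph{prediction}. Any model that predicts the learner's own observations defines an exploration policy, which we call its mirror. If the model has Hellinger error $\delta$ when its mirror is played, then planning in the model secures an equal share up to $O(K\delta)$ (Theorem~\ref{thm:reduction}). Hence the shortfall after $T$ games is $O(K\sqrt{\log|\Pi|/T})$ in every game (Theorem~\ref{thm:fixed}). In general-sum and cooperative games, the same bound says that the learner does as well as the player it replaces.

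2. We show that the learner can also earn its share while it learns. Playing a posterior sample of the opponents' policy has average shortfall $O((K^2\log|\Pi|/T)^{1/3})$, where $\Pi$ may now consist of rules that adapt arbitrarily fast. For independently dealt types the rate is $O(\sqrt{K\log|\Pi|/T})$ (Theorem~\ref{thm:online}). A polynomial bound also holds against every mixture of policies in $\Pi$ (Theorem~\ref{thm:population}).

3. We prove that the rate of Theorem~\ref{thm:fixed} and the rate for independent types are both optimal up to logarithmic factors in $K$ (Theorems~\ref{thm:lower} and~\ref{thm:lower-ind}). The worst-case price of $b$ private bits is thus $4^b$ in general and $2^b$ for independent deals, up to factors polynomial in $b$.

\subsection{Related work}

\paragraph{Equal share and imitation in symmetric games}
The closest work is \citet{ge}. We keep their objective and their condition that opponents use a common strategy, and we remove the assumption that opponents' choices are observed in full. Copycat strategies earn the value of two-player symmetric zero-sum matrix games \citep{feldman} and Markov games \citep{ablin}. Both results assume that the opponent's actions and the state are visible.

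\paragraph{Learning under partial observability}
Bandit algorithms for extensive-form games \citep{bai,fiegel} use our feedback, and they yield an equal share against fixed opponents. Their sample bounds grow at least linearly with the number of information sets. Competing with a best response is exponentially hard even in fully observed Markov games \citep{lwj}, and latent MDPs are exponentially hard in the number of latent contexts \citep{kwon}. Positive results assume more, such as revealing observations \citep{lsj}, disclosure of hidden states after each episode \citep{lee}, or data that already have coverage \citep{liu26}. We use none of these assumptions.

\paragraph{Opponent modeling and behavior cloning}
\citet{southey} maintain a posterior over Poker strategies in the presence of folded cards. \citet{nguyen} prove asymptotic guarantees for opponent estimation under an exploration condition, and \citet{guo} studies the censoring caused by showdowns. \citet{fbm} give horizon-free bounds in $\log|\Pi|$ for behavior cloning when the expert's observations are recorded. Our bounds have the same form without that record. Our general-sum guarantee concerns a version of ad hoc teamwork \citep{stone,muglich}.

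\paragraph{Techniques}
Our analysis follows the estimation-to-decisions approach \citep{russo,dec} and uses coverage and clipped density ratios \citep{xie,amortila}. The new step is to derive coverage from the rotation of seats. Proposition~\ref{prop:leak} is in the spirit of reputation bounds \citep{fl,gossner}. We also use the Pythagorean property of the Hellinger distance \citep{bjks}, tempered posteriors \citep{zhang}, the pinning argument of \citet{montanari} and \citet{rt}, and the bandit lower bound argument of \citet{auer}.

\section{Preliminaries}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$. For distributions $P,P'$ on a finite set, $d^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ is the squared Hellinger distance and $\TV(P,P')=\sum(P-P')_+$. We set $0/0=0$ and $a/0=\infty$ for $a>0$. Seats are numbered modulo $n$.

\subsection{Games with private information}

\paragraph{Games with $K$ types}
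A finite game has $n\ge2$ seats and $H$ stages. Chance draws a hidden state $\omega$, and seat $i$ is privately told its \emph{type} $\theta_i=\theta_i(\omega)\in[K]$. The types may be correlated in any way. The public history $z_0$ is empty. At stage $h$, the seats simultaneously choose actions $a_h=(a_{1,h},\dots,a_{n,h})$ from sets determined by $z_{h-1}$. Chance then draws a public signal $e_h$, whose law may depend on $(\omega,z_{h-1},a_h)$, and $z_h=(z_{h-1},a_h,e_h)$.

The \emph{view} of seat $i$ after stage $h$ is $v_h=(\theta_i,z_h)$, and its payoff is $U_i(v_H)\in[-1,1]$. The game is \emph{zero-sum} if the payoffs add to zero in every play. Turn-based games arise by giving idle seats a single action. In hold'em the types are the hole cards, and the board and the showdown are public signals.

Public actions and a single initial deal are no real restriction, by a one-time pad argument.

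\begin{proposition}\label{prop:pad}
Consider a staged game in which seats also take hidden actions and receive private signals. Suppose these are bit strings whose lengths are determined by the public history, and that each seat has at most $b$ such bits in any play. Then learning in this game is equivalent to learning in a game with $K=2^b$ types.
\end{proposition}

\subsection{Learning protocol and equal share}

A \emph{policy} $x_i$ for seat $i$ specifies distributions $x_i(a_{i,h}\mid v_{h-1})$. A \emph{profile} $x=(x_1,\dots,x_n)$ contains a policy for each seat, so it describes how one player plays the game with random seating.

In each round the learner is placed in a uniformly random seat $i$. The other seats follow an unknown profile $\ps$ from a known finite class $\Pi$, with $|\Pi|\ge2$. The learner observes $i$ and its own view, and nothing else. The value of a profile $x$ is
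\[
u(x)=\frac1n\sum_{i=1}^n\E\big[U_i \text{ when seat $i$ uses $x_i$ and the others use $\ps$}\big].
\]
In a zero-sum game $u(\ps)=0$, so an \emph{equal share} means $u(x)\ge0$. In any game we call $u(\ps)-u(x)$ the \emph{shortfall} of $x$. If the learner uses $x^t$ in round $t$, and $u^t$ is the value function of that round, we write $\uavg=\frac1T\sum_tu^t(x^t)$.

\subsection{Environments and predictors}

An \emph{environment} $Q$ for seat $i$ consists of distributions $Q(\theta_i)$, $Q(a_{-i,h}\mid v_{h-1})$ and $Q(e_h\mid v_{h-1},a_h)$. We write $x_i(v_h)$ and $Q(v_h)$ for the products of the policy's factors and of the environment's factors along $v_h$, and call them \emph{weights}. The view $v_h$ then has probability $x_i(v_h)Q(v_h)$. We denote the law of $v_H$ by $x_iQ$ and the expected payoff by $U_i(x_i,Q)$. Mixtures of policies, and mixtures of environments, are formed by averaging weights. They are again policies and environments.

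When the other seats follow a profile $\pi$, the conditional law of $\omega$ given the view of seat $i$ does not involve the policy of seat $i$. So $\pi$ induces an environment $Q^\pi_i$. At views of zero weight we fix its distributions arbitrarily. We write $Q_i^\star$ for $Q_i^{\ps}$, and $\Prob^\pi,\E^\pi$ for the law and expectation when all seats follow $\pi$.

A \emph{predictor} $R=(R_1,\dots,R_n)$ is any list of environments, one for each seat. It need not come from a profile. For $j\ne i$, let
\[
R_{j\to i}(k,z_h)=\prod_{h'\le h}R_j(a_{i,h'}\mid k,z_{h'-1}),
\]
where each factor is a marginal of $R_j(a_{-j,h'}\mid k,z_{h'-1})$. This is the forecast of the actions of seat $i$ that seat $j$ makes when it holds type $k$. We define $Q^\pi_{j\to i}$ in the same way.

\section{Insufficiency of No-regret Learning and Action Copying}

\citet{ge} secure an equal share either by no-regret learning or by repeating an opponent's last action. Neither route extends to our setting.

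\begin{example}[Password game]
Seat 1 announces a string of $L$ bits, and seat 2 then decides whether to pay it one unit. Seat 3 is idle. In the profile $\pi^s$, indexed by a nonzero string $s$, seat 1 announces the zero string and seat 2 pays only on hearing $s$.
\end{example}

\paragraph{Insufficiency of no-regret learning}
Here $K=1$ and $|\Pi|=2^L-1$, and the best response has value $1/3$. If $s$ is uniform, any learner has expected value at most $t/(3|\Pi|)$ in round $t$. Its regret is therefore at least $T/6$ for all $T\le|\Pi|/2$. A guarantee in terms of $\log|\Pi|$ cannot be obtained through regret.

\begin{example}[Masked majority vote]
Each of three seats is dealt an independent uniform bit $\theta_i$ and announces a bit $a_i$. Its vote is $a_i\oplus\theta_i$. A lone dissenter pays $1/2$ to each other seat, and the payments are announced. The opponents always vote for the same unknown bit.
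\end{example}

\paragraph{Insufficiency of action copying}
The opponents' actions are fair coin flips, whichever way they vote. A learner who copies these actions, or reproduces their distribution exactly, loses $1/2$ per round forever.

\section{A Sufficient Condition for Securing Equal Share}\label{sec:condition}

Although imitating public behavior can be a poor way to play, it is always a good way to \emph{explore}. The reason is that a player with few types cannot differ much from what another seat expects of it, however long the game lasts.

\begin{proposition}\label{prop:leak}
Fix a profile $\pi$ and seats $i\ne j$, and let
\[
M^{ij}_h=\frac{\pi_i(\theta_i,z_h)}{Q^\pi_{j\to i}(\theta_j,z_h)}.
\]
Then $\E^\pi[M^{ij}_\tau]\le K$ for every stopping time $\tau\le H$ of the filtration generated by $(\theta_i,\theta_j,z_h)$.
\end{proposition}

The numerator is the behavior that the learner would like to have in seat $i$. The denominator is something it can learn in the rounds when it occupies seat $j$. To use the denominator in seat $i$, it only has to guess $\theta_j$.

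\paragraph{The mirror}
Given a predictor $R$, its \emph{mirror} $m$ plays as follows in seat $i$. Draw a neighbor $j\in\{i-1,i+1\}$ and a type $k\in[K]$ uniformly, once. Then play $a_{i,h}\sim R_j(\,\cdot\mid k,z_{h-1})$ at every stage. Thus\footnote{If the legal actions depend on the type, the mirror replaces an illegal draw by any legal action. Then \eqref{eq:mirror} still holds for all legal views, and it is the only property of $m$ that we use.}
\begin{equation}\label{eq:mirror}
m_i(\theta_i,z_h)\ge\frac{R_{j\to i}(k,z_h)}{2K}\qquad\text{for } j=i\pm1 \text{ and all } k\in[K].
\end{equation}

\paragraph{Planning near the mirror}
For $\ell\ge1$, let $\mathrm{Plan}_\ell(R)$ be a profile whose $i$-th policy maximizes
\[
J_i(x_i)=\E_{v\sim x_iR_i}\left[U_i(v)-2\min\left\{1,\frac{x_i(v)}{\ell\,m_i(v)}\right\}\right]
\]
over all policies for seat $i$. A maximizer exists because $J_i$ is continuous.

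\begin{theorem}[Prediction suffices]\label{thm:reduction}
Consider any game with $K$ types, any profile $\ps$, and any predictor $R$ with mirror $m$. Let $\delta^2=\frac1n\sum_id^2(m_iQ_i^\star,m_iR_i)$. Then for every $\ell\ge1$,
\[
u(\mathrm{Plan}_\ell(R))\ge u(\ps)-\frac{96K^2}{\ell}-102\,\ell\,\delta^2.
\]
In particular, if $0<\delta\le1$, the choice $\ell=K/\delta$ has shortfall at most $198K\delta$.
\end{theorem}

If $R$ is exact, Proposition~\ref{prop:leak} and \eqref{eq:mirror} give $\E^{\ps}[\ps_i/m_i]\le2K^2$, so the mirror covers $\ps$. For an inexact $R$ there is an apparent circularity: the mirror is built from $R$, and $R$ is accurate only where the mirror goes. We break it by following two neighboring seats together, up to the first stage at which either one is no longer covered. The other seat has been covered at all earlier stages. Its forecast for the current stage is therefore still accurate, and this makes the loss of coverage unlikely. The proof is in Appendix~\ref{app:condition}.

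\subsection{Connections between the condition and practice}

Theorem~\ref{thm:reduction} involves no policy class and does not assume that the game is zero-sum. The predictor can be any sequence model trained to forecast the next event from the learner's seat. It never has to represent the opponents' cards, and $\ps$ need not be identifiable. Since $d^2\le\KL$, the error $\delta^2$ is at most the excess log loss of the predictor under its mirror. The planning step resembles the regularization toward a human model used by \citet{jacob}. Here the anchor is learned without any record of the opponents' private information.

\section{Provably Sample-Efficient Algorithms}\label{sec:algs}

We consider fixed opponents, adaptive opponents and populations, and then give lower bounds. Our guarantees concern the number of games played. We make no claim of computational efficiency.

\subsection{Fixed opponents}

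Algorithm~\ref{alg:mirror} alternates between predicting and playing the mirror of the current predictor.

\begin{algorithm}[h]
\caption{Mirror exploration}\label{alg:mirror}
\begin{algorithmic}[1]
\STATE Let $\mu_1$ be uniform on $\Pi$.
\FOR{$t=1,\dots,T$}
\STATE Set $R^t_i=\sum_\pi\mu_t(\pi)Q_i^\pi$ for each $i$, and play the mirror $m^t$ of $R^t$.
\STATE Observe the seat $i_t$ and the final view $v^t$. Set $\mu_{t+1}(\pi)\propto\mu_t(\pi)\,Q^\pi_{i_t}(v^t)$.
\ENDFOR
\STATE Output $\hat x=\mathrm{Plan}_\ell(R^t)$ for a uniform $t\in[T]$, with $\ell=\max\{1,K\sqrt{T/\ln|\Pi|}\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Fixed opponents]\label{thm:fixed}
In every game with $K$ types and for every $\ps\in\Pi$, Algorithm~\ref{alg:mirror} satisfies
\[
\E[u(\hat x)]\ge u(\ps)-198\,K\sqrt{\frac{\ln|\Pi|}{T}}.
\]
\end{theorem}

In a zero-sum game, $O(K^2\ln|\Pi|/\varepsilon^2)$ games therefore secure an equal share up to $\varepsilon$. Here $K$ counts the types of one seat, although there can be $K^n$ deals. For a network with $p$ parameters of fixed precision, $\ln|\Pi|=O(p)$. If the law of chance is unknown, each element of $\Pi$ may specify it as well, and the proof is unchanged.

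\subsection{Adaptive opponents}

The mirror may lose heavily while it explores. We now count every round, and we let the opponents change. In this subsection each element of $\Pi$ is a \emph{rule}, which maps the learner's earlier seats and views to a profile for the current round. A rule may change its profile completely in every round and may react to the learner.

Algorithm~\ref{alg:clone} samples a rule and does what it says. It computes no best response and has no explicit exploration.

\begin{algorithm}[h]
\caption{Posterior cloning}\label{alg:clone}
\begin{algorithmic}[1]
\STATE Let $\mu_1$ be uniform on $\Pi$.
\FOR{$t=1,\dots,T$}
\STATE Let $\pi^t$ denote the current profile of rule $\pi$. Draw $\pi\sim\mu_t$ and play $\pi^t$.
\STATE Observe $i_t$ and $v^t$. For every rule $\pi$, set $\mu_{t+1}(\pi)\propto\mu_t(\pi)\,Q^{\pi^t}_{i_t}(v^t)^{1/2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

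We say that a game has \emph{independent deals} if the types are independent and the laws of $e_1,\dots,e_{H-1}$ do not depend on $\omega$. The last signal, such as a showdown, is unrestricted. Hold'em does not have independent deals, because its cards come from one deck.

\begin{theorem}[Adaptive opponents]\label{thm:online}
In every zero-sum game with $K$ types, against every rule in $\Pi$, Algorithm~\ref{alg:clone} satisfies
\[
\E[\uavg]\ge-84\left(\frac{K^2\ln|\Pi|}{T}\right)^{1/3}.
\]
With independent deals it also satisfies $\E[\uavg]\ge-150\sqrt{K\ln|\Pi|/T}$.
\end{theorem}

The quantity $\ln|\Pi|$ takes the place of the variation budget of \citet{ge}. This is consistent with their impossibility result for unrestricted opponents, since the class of all switching sequences has $\ln|\Pi|=\Omega(T)$.

\subsection{Populations of opponents}

\citet{ge} justify a common strategy by random matching in a large player base. The common strategy is then a mixture, which usually lies outside $\Pi$. So let $\Pi$ be a class of profiles, and suppose that in each round every opponent independently draws a profile from an unknown distribution $\nu$ on $\Pi$. Although $\nu$ has $|\Pi|-1$ parameters, the cost remains polynomial in $\ln|\Pi|$.

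\begin{theorem}[Populations]\label{thm:population}
For every zero-sum game with $K$ types, every $\Pi$ and every $T$, there is a learner such that for all $\nu$,
\[
\E[\uavg]\ge-113\left(\frac{nK^2\ln|\Pi|}{\sqrt T}\right)^{1/3}.
\]
\end{theorem}

This learner is obtained from the minimax theorem, and we do not claim that its rate is optimal.

\subsection{Matching lower bounds}

One factor of $K$ in the sample complexity comes from Proposition~\ref{prop:leak}, and the other from guessing the neighbor's type. The second may look like an artifact of the mirror, but no algorithm can avoid it.

\begin{theorem}\label{thm:lower}
Let $n\ge3$ be odd, and let $w,D,T$ be positive integers. Put $K=2^{(n-1)w+1}$ and $N=(K/2)^{2-2/(n-1)}$. There is an $n$-seat zero-sum game with $K$ types, and a class $\Pi$ of $N^D$ profiles, with the following property. For every learner that plays $T$ rounds and outputs $\hat x$, some $\ps\in\Pi$ gives
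\begin{equation}\label{eq:lower}
\E[u(\hat x)]\le-\frac16\min\left\{\frac1n,\sqrt{\frac{N\ln|\Pi|}{nT\ln N}}\right\}.
\end{equation}
The same bound holds for $\E[\uavg]$. In particular, for $w=1$ we have $K=2^n$ and
\[
\E[u(\hat x)]\le-\frac{1}{30\log_2K}\min\left\{1,\;K\sqrt{\frac{\ln|\Pi|}{T}}\right\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower-ind}
Let $K\ge8$ be a power of two, and let $D,T$ be positive integers. There is a three-seat zero-sum game with $K$ types and independent deals, and a class of $(K/2)^D$ profiles, for which \eqref{eq:lower} and its version for $\E[\uavg]$ hold with $n=3$ and $N=K/2$.
\end{theorem}

Theorem~\ref{thm:lower} matches Theorem~\ref{thm:fixed} in $K$, $|\Pi|$ and $T$ simultaneously, up to a factor $O(\log K)$. Theorem~\ref{thm:lower-ind} matches the second bound of Theorem~\ref{thm:online} up to a factor $O(\sqrt{\log K})$.

In the game behind Theorem~\ref{thm:lower}, one seat must announce two secrets of almost $\log_2K$ bits each. One secret is masked by that seat's private information. The other is spoken in the clear when the opponents play among themselves. Yet when the learner sits in another seat to listen, it hears only an echo of its own guess. It must therefore find both secrets together by trial and error.

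\section{Conclusion}

An equal share can be learned from one's own seat in any finite game. Up to logarithmic factors in $K$, the worst-case cost is $K^2\ln|\Pi|/\varepsilon^2$ games, and the size of the public game plays no further role.

Three questions remain open. For general deals, the best rate for $\uavg$ lies between $T^{-1/2}$ and $T^{-1/3}$. For a fixed odd $n$, the exponent of $K$ lies between $2-2/(n-1)$ and $2$. Finally, our bounds give nothing useful when $K$ is enormous, as in Mahjong. Theorem~\ref{thm:lower} shows that such games need richer feedback or more structure, and it remains to identify which.

\appendix

\section{Extended Preliminaries}

\subsection{Standard facts}

The Hellinger distance $d$ is a metric, and $d^2(P,P')=2-2\sum\sqrt{PP'}\le\KL(P\|P')$. It does not increase under processing, so $|\sqrt{P(Z)}-\sqrt{P'(Z)}|\le d(P,P')$ for every event $Z$. Since $P\le2P'+2(\sqrt P-\sqrt{P'})^2$ pointwise, every function $\varphi$ with values in $[0,1]$ satisfies
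\begin{equation}\label{eq:transfer}
\E_P[\varphi]\le2\E_{P'}[\varphi]+2d^2(P,P').
\end{equation}
We also use Ville's inequality: a nonnegative supermartingale $G$ satisfies $\Prob(\max_hG_h>a)\le\E[G_0]/a$.

\subsection{Proof of Proposition~\ref{prop:pad}}

\begin{proof}
Give each seat an independent uniform $b$-bit string, its pad, as its type. Let $\omega$ consist of the pads and all random choices of chance. A seat takes a hidden action by announcing its XOR with the next unused bits of its pad. Chance sends a private signal in the same way. Chance knows the pads, so it can decode all actions and run the original game. Each seat can decode its own information.

Let each opponent apply its original policy to its decoded information. Each bit of an opponent's pad is used at most once and has no other effect. The view of the learner thus consists of its original observations, its own pad, and independent uniform bits. A learner for either game can therefore be simulated in the other with the same payoffs.
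\end{proof}

\section{Proofs for Section~\ref{sec:condition}}\label{app:condition}

We prove Proposition~\ref{prop:leak} in Section~\ref{app:leak}, three lemmas on coverage in Section~\ref{app:lemmas}, and Theorem~\ref{thm:reduction} in Section~\ref{app:reduction}.

\subsection{Proof of Proposition~\ref{prop:leak}}\label{app:leak}

\begin{proof}
Write $p(\cdot\mid\cdot)$ for conditional probabilities under $\Prob^\pi$, evaluated at the realized values. They are almost surely positive. Let $M_h=M_h^{ij}$, $q_h=p(\theta_i\mid\theta_j,z_h)$ and $\zeta_h=(a_{-i,h},e_h)$. We have
\[
p(a_{i,h}\mid\theta_i,\theta_j,z_{h-1})=\pi_i(a_{i,h}\mid\theta_i,z_{h-1}),\qquad
p(a_{i,h}\mid\theta_j,z_{h-1})=Q_j^\pi(a_{i,h}\mid\theta_j,z_{h-1}).
\]
Bayes' rule therefore gives
\[
\frac{q_h}{q_{h-1}}=\frac{M_h}{M_{h-1}}\cdot\frac{p(\zeta_h\mid\theta_i,\theta_j,z_{h-1},a_{i,h})}{p(\zeta_h\mid\theta_j,z_{h-1},a_{i,h})}.
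\]
Given $(\theta_i,\theta_j,z_{h-1},a_{i,h})$, the reciprocal of the last fraction has mean at most one. So $M_h/q_h$ is a supermartingale. Since $q_\tau\le1$ and $M_0=1$, optional stopping yields
\[
\E^\pi[M_\tau]\le\E^\pi[M_\tau/q_\tau]\le\E^\pi\big[1/p(\theta_i\mid\theta_j)\big]\le K.\qedhere
\]
\end{proof}

\subsection{Coverage lemmas}\label{app:lemmas}

Fix $\ell\ge1$. For policies $y,x$ and an environment $Q$ of one seat, define the \emph{uncovered mass}
\[
\Gamma(y,x;Q)=\E_{v\sim yQ}\min\left\{1,\frac{y(v)}{\ell\,x(v)}\right\}.
\]

\begin{lemma}\label{lem:tv}
For any environments $Q,R$ of this seat, $\TV(yQ,yR)\le\Gamma(y,x;Q)+\ell\,d^2(xQ,xR)$.
\end{lemma}

\begin{proof}
On the support of $yQ$, let $g=(1-R/Q)_+$ and $\rho=y/x$. Then $\TV(yQ,yR)=\E_{yQ}[g]$. Since $g\le1$, the AM--GM inequality gives $g\le\min\{1,\rho/\ell\}+\ell g^2/(4\rho)$. Also $\sqrt Q\,g\le2|\sqrt Q-\sqrt R|$. Hence $\E_{yQ}[g^2/\rho]\le4\sum x(\sqrt Q-\sqrt R)^2=4d^2(xQ,xR)$.
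\end{proof}

Let $\sigma$ be the first $h\in[H]$ with $y(v_h)>\ell x(v_h)$, and let $\sigma=\infty$ if there is none. The event $\sigma=h$ is determined before $e_h$ is drawn. The \emph{stopped view} is $(v_{\sigma-1},a_\sigma)$ if $\sigma\le H$, and $v_H$ otherwise.

\begin{lemma}\label{lem:stop}
Let $y,x$ be policies and $Q,R$ environments of seat $j$. Let $P$ and $P'$ be the laws of the stopped view under $yQ$ and $yR$.
\begin{enumerate}
\item[(a)] $d^2(P,P')\le\ell\,d^2(xQ,xR)$.
\item[(b)] For $i\ne j$, let $Z$ be the event that $Q_{j\to i}(v_h)>4R_{j\to i}(v_h)$ for some $h\le\min\{\sigma,H\}$. Then $P(Z)\le8\ell\,d^2(xQ,xR)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Reveal the view in the order $\theta_j,a_{-j,1},a_{j,1},e_1,a_{-j,2},\dots$. This defines a tree. For a node $p$, let $y(p),x(p),Q(p),R(p)$ be the products of the factors revealed so far, and let $B(p)=(\sqrt{Q(p)}-\sqrt{R(p)})^2$. Then $B$ vanishes at the root and is unchanged by the moves of seat $j$. At a node where the environment moves, put
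\[
\kappa(p)=\sum_{p'\text{ child of }p}B(p')-B(p)=2\sqrt{Q(p)R(p)}-2\sum_{p'}\sqrt{Q(p')R(p')}.
\]
By Cauchy--Schwarz, $\kappa(p)\ge0$.

Telescoping gives $d^2(xQ,xR)=\sum_px(p)\kappa(p)$, where the sum runs over all environment nodes. In the same way $d^2(P,P')=\sum_py(p)\kappa(p)$, where the sum now runs over the environment nodes that are internal nodes of the stopped tree. Each of these satisfies $y(p)\le\ell x(p)$, which proves (a).

(b) Write $P=yfg$. Here $f$ is the product of the marginal probabilities that $Q$ gives to the actions of seat $i$. The factor $g$ contains all remaining factors of $Q$, including the conditional probabilities of the other opponents' actions given that of seat $i$. (These are fixed arbitrarily when the condition has probability zero.) Write $P'=yf'g'$ likewise. The hybrids $Y=yf'g$ and $Y'=yfg'$ are also laws of the stopped view. By the AM--GM inequality, as in \citet{bjks},
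\[
d^2(P,Y)+d^2(Y',P')=4-2\sum y\sqrt{ff'}\,(g+g')\le4-4\sum y\sqrt{ff'gg'}=2d^2(P,P').
\]
Split $Z$ according to the prefix $(v_{h-1},a_{i,h})$ at which it first occurs. Each such prefix is at least four times as likely under $P$ as under $Y$. So $Y(Z)\le P(Z)/4$, and $d(P,Y)\ge\sqrt{P(Z)}/2$. Thus $P(Z)\le4d^2(P,Y)\le8d^2(P,P')$, and (a) completes the proof.
\end{proof}

The next lemma is the two-seat argument. Fix profiles $\pi$ and $x$ and a predictor $R$. Put $d_i=d(x_iQ_i^\pi,x_iR_i)$, and let $\sigma_i$ be the time $\sigma$ for the pair $(\pi_i,x_i)$. For $i\ne j$, define
\begin{equation}\label{eq:psi}
\Phi_h^{ij}=4M_h^{ij}\,\frac{R_{j\to i}(\theta_j,z_h)}{x_i(\theta_i,z_h)},\qquad
\psi^{ij}=\begin{cases}\one\{\Phi^{ij}_{\sigma_i}>\ell\}&\text{if }\sigma_i\le H,\\ \min\{1,\Phi_H^{ij}/\ell\}&\text{if }\sigma_i=\infty.\end{cases}
\end{equation}
The time $\tau_i=\min\{\sigma_i,H\}$ is a stopping time as in Proposition~\ref{prop:leak}, and $\psi^{ij}\le\min\{1,\Phi^{ij}_{\tau_i}/\ell\}$.

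\begin{lemma}\label{lem:two}
For all $i\ne j$,
\[
\Gamma(\pi_i,x_i;Q_i^\pi)\le\E^\pi[\psi^{ij}]+\E^\pi[\psi^{ji}]+8\ell\,(d_i^2+d_j^2).
\]
\end{lemma}

\begin{proof}
Work under $\Prob^\pi$, where the view of each seat $k$ has law $\pi_kQ_k^\pi$. Let $\rho_h^k=\pi_k(\theta_k,z_h)/x_k(\theta_k,z_h)$. Apply Lemma~\ref{lem:stop}(b) to the forecast of seat $i$ by seat $j$, and to the forecast of seat $j$ by seat $i$. Outside an event of probability at most $8\ell(d_i^2+d_j^2)$, we get
\[
\rho_h^i=M_h^{ij}\,\frac{Q^\pi_{j\to i}(\theta_j,z_h)}{x_i(\theta_i,z_h)}\le\Phi_h^{ij}\quad\text{for all }h\le\tau_j,
\qquad\text{and}\qquad
\rho_h^j\le\Phi_h^{ji}\quad\text{for all }h\le\tau_i.
\]
It suffices to show that these inequalities imply $\min\{1,\rho_H^i/\ell\}\le\psi^{ij}+\psi^{ji}$. There are three cases.
\begin{itemize}
\item If $\sigma_i\le H$ and $\sigma_i\le\sigma_j$, then $\Phi^{ij}_{\sigma_i}\ge\rho^i_{\sigma_i}>\ell$, so $\psi^{ij}=1$.
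\item If $\sigma_j<\sigma_i$, then in the same way $\psi^{ji}=1$.
\item If $\sigma_i=\sigma_j=\infty$, then $\rho_H^i\le\Phi_H^{ij}$, so $\min\{1,\rho^i_H/\ell\}\le\psi^{ij}$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

\begin{proof}
Take $\pi=\ps$ and $x=m$ in Lemma~\ref{lem:two}, and let $\Gamma_i=\Gamma(\ps_i,m_i;Q_i^\star)$. For neighboring seats, \eqref{eq:mirror} gives $\Phi_h^{ij}\le8KM_h^{ij}$. So $\E^{\ps}[\psi^{ij}]\le8K^2/\ell$ by Proposition~\ref{prop:leak}. Using $j=i+1$ and averaging over $i$, we obtain
\begin{equation}\label{eq:cover}
\frac1n\sum_i\Gamma_i\le\frac{16K^2}{\ell}+16\ell\delta^2.
\end{equation}

Let $\hat x=\mathrm{Plan}_\ell(R)$. Lemma~\ref{lem:tv}, applied with $R_i$ as the first environment, gives
\[
U_i(\hat x_i,Q_i^\star)\ge U_i(\hat x_i,R_i)-2\TV(\hat x_iR_i,\hat x_iQ_i^\star)\ge J_i(\hat x_i)-2\ell d_i^2\ge J_i(\ps_i)-2\ell d_i^2.
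\]
The integrand of $J_i$ lies in $[-3,1]$. So Lemma~\ref{lem:tv}, now with $Q_i^\star$ first, gives
\[
J_i(\ps_i)\ge U_i(\ps_i,Q_i^\star)-2\Gamma_i-4\TV(\ps_iQ_i^\star,\ps_iR_i)\ge U_i(\ps_i,Q_i^\star)-6\Gamma_i-4\ell d_i^2.
\]
Combine the two displays, average over $i$, and apply \eqref{eq:cover}. The shortfall is at most $6(16K^2/\ell+16\ell\delta^2)+6\ell\delta^2$, as claimed.
\end{proof}

\section{Proofs for Section~\ref{sec:algs}}

Section~\ref{app:upper} proves the guarantees for the algorithms, and Section~\ref{app:lower} proves the lower bounds.

\subsection{Guarantees for the algorithms}\label{app:upper}

Each proof below ends with a choice of $\ell$. If that choice is less than one, the claimed bound on the shortfall exceeds $2$ and holds trivially.

\subsubsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
The Bayes updates telescope:
\[
\prod_tR^t_{i_t}(v^t)=\frac1{|\Pi|}\sum_\pi\prod_tQ^\pi_{i_t}(v^t)\ge\frac1{|\Pi|}\prod_tQ^\star_{i_t}(v^t).
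\]
Let $\delta_t$ be the error of $R^t$ under $m^t$, as in Theorem~\ref{thm:reduction}. The policy weights cancel in the likelihood ratio, and $d^2\le\KL$. Therefore
\[
\sum_t\E[\delta_t^2]\le\E\sum_t\ln\frac{Q^\star_{i_t}(v^t)}{R^t_{i_t}(v^t)}\le\ln|\Pi|.
\]
By Theorem~\ref{thm:reduction}, the expected shortfall is at most $96K^2/\ell+102\,\ell\ln|\Pi|/T$. Take $\ell=K\sqrt{T/\ln|\Pi|}$.
\end{proof}

\subsubsection{A one-round inequality for cloning}

\begin{lemma}\label{lem:round}
Let the game be zero-sum. Let $\mu$ be a finitely supported distribution on profiles, let $x_i=\E_{\pi\sim\mu}[\pi_i]$, and let $R$ be any predictor. Put $I=\E_{\pi\sim\mu}\frac1n\sum_id^2(x_iQ_i^\pi,x_iR_i)$. Then for all $\ell\ge1$,
\[
\frac1n\sum_iU_i(x_i,R_i)\ge-\frac{24K}{\sqrt\ell}-42\,\ell I.
\]
If the deals are independent and $R$ is induced by a profile, then $24K/\sqrt\ell$ may be replaced by $64K/\ell$.
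\end{lemma}

\begin{proof}
Every profile satisfies $\sum_iU_i(\pi_i,Q_i^\pi)=0$, and $U_i(\cdot,R_i)$ is linear in the weights. By Lemmas~\ref{lem:tv} and~\ref{lem:two},
\begin{equation}\label{eq:round}
\frac1n\sum_iU_i(x_i,R_i)\ge-\frac2n\sum_i\E_\mu\TV(\pi_iQ_i^\pi,\pi_iR_i)\ge-4\Psi-34\,\ell I,
\end{equation}
where $\Psi$ is the average of $\E_\mu\E^\pi[\psi^{ij}]$ over $i\in[n]$ and $j=i\pm1$. Fix such a pair.

\emph{General deals.} Let $G_h=\sum_{k\in[K]}R_{j\to i}(k,z_h)/x_i(\theta_i,z_h)$. This process does not depend on $\pi$. Under $x_iR_i$, each summand is a likelihood ratio of two policies for seat $i$. So $G$ is a supermartingale with $G_0=K$. Since $\Phi^{ij}_h\le4M^{ij}_hG_h$, we have
\[
\psi^{ij}\le\one\Big\{\max_{h\le\tau_i}G_h>\sqrt\ell\Big\}+\frac{4M^{ij}_{\tau_i}}{\sqrt\ell}.
\]
The indicator is a function of the stopped view of seat $i$. By \eqref{eq:transfer}, Lemma~\ref{lem:stop}(a) and Proposition~\ref{prop:leak},
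\[
\E^\pi[\psi^{ij}]\le2\,(\pi_iR_i)\Big(\max_hG_h>\sqrt\ell\Big)+2\ell d_i^2+\frac{4K}{\sqrt\ell}.
\]
Averaging over $\pi\sim\mu$ turns $\pi_iR_i$ into $x_iR_i$. Under this law, Ville's inequality bounds the probability by $K/\sqrt\ell$. Hence $\Psi\le6K/\sqrt\ell+2\ell I$, and \eqref{eq:round} gives the claim.

\emph{Independent deals.} Let $c_i$ be the law of $\theta_i$. Before the last signal, the types remain independent given the public history. The forecasts therefore telescope:
\[
Q^\pi_{j\to i}(k,z_h)=\pi_i^\flat(z_h):=\sum_{k'}c_i(k')\,\pi_i(k',z_h).
\]
We choose the arbitrary distributions at views of zero weight so that this identity holds everywhere. This choice affects neither $I$ nor any payoff. It follows that $M_h^{ij}\le1/c_i(\theta_i)$. If $R$ is induced by $\ps$, then $\Phi_h^{ij}\le4G'_h$, where
\[
G'_h=\frac{(\ps_i)^\flat(z_h)}{c_i(\theta_i)\,x_i(\theta_i,z_h)}.
\]
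The function $(\ps_i)^\flat$ is the weight of a policy. So $G'$ is a supermartingale under $x_iR_i$, with $\E[G'_0]\le K$.

Define $\psi'$ as in \eqref{eq:psi} with $4G'$ in place of $\Phi^{ij}$. It is a function of the stopped view of seat $i$, with values in $[0,1]$, and
\[
\psi^{ij}\le\psi'\le\one\{\max_h4G'_h>\ell\}+4G'_H/\ell.
\]
The right side does not depend on $\pi$, and its mean under $x_iR_i$ is at most $8K/\ell$. Applying \eqref{eq:transfer} and Lemma~\ref{lem:stop}(a) as before gives $\Psi\le16K/\ell+2\ell I$. Now use \eqref{eq:round}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:online}}

\begin{proof}
Condition on the rounds before $t$. The learner's profile is the mixture $x^t=\E_{\pi\sim\mu_t}[\pi^t]$. Let $R^t$ be the predictor induced by the opponents' actual profile in round $t$. Let $I_t$ be the quantity $I$ of Lemma~\ref{lem:round} for this round. Define
\[
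W_t=\frac1{|\Pi|}\sum_{\pi\in\Pi}\prod_{s\le t}\left(\frac{Q^{\pi^s}_{i_s}(v^s)}{R^s_{i_s}(v^s)}\right)^{1/2}.
\]
Then $W_0=1$, and the term of the true rule gives $W_T\ge1/|\Pi|$. Given the past, $W_t/W_{t-1}$ has mean
\[
\E_{\pi\sim\mu_t}\frac1n\sum_i\sum_vx_i^t(v)\sqrt{Q_i^{\pi^t}(v)R_i^t(v)}=1-\frac{I_t}2.
\]
By Jensen's inequality, $-\ln|\Pi|\le\E[\ln W_T]\le-\frac12\sum_t\E[I_t]$. So the average of $\E[I_t]$ is at most $\bar I=2\ln|\Pi|/T$.

Average Lemma~\ref{lem:round} over the rounds. The choice $\ell=(K/\bar I)^{2/3}$ gives $\E[\uavg]\ge-66(K^2\bar I)^{1/3}$. With independent deals, $\ell=(K/\bar I)^{1/2}$ gives $\E[\uavg]\ge-106(K\bar I)^{1/2}$. Finally, $66\cdot2^{1/3}<84$ and $106\sqrt2<150$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:population}}

\begin{proof}
The learner has finitely many deterministic strategies for $T$ rounds, and its payoff is continuous in $\nu$. By the minimax theorem, it suffices to attain the bound in expectation when $\nu$ is drawn from an arbitrary known prior.

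Let $X_1,X_2,\dots$ be auxiliary draws from $\nu$. Given $\nu$, they are independent of each other and of the play. In round $t$, the learner plays the mixture $x=\E[X_1\mid\text{past}]$. Let $R$ be the posterior mean of the true environments. The learner's conditional expected payoff is then $\frac1n\sum_iU_i(x_i,R_i)$.

Condition on the past. Fix $s\ge0$, and let $\xi=(X_1,\dots,X_s)$. Define the profile $\pi^\xi=\E[X_{s+1}\mid\xi]$, and let $R^\xi$ be the mean of the true environments given $\xi$. We have $\E[\pi^\xi]=x$ and $\E[R^\xi]=R$. Apply Lemma~\ref{lem:round} with $\mu$ equal to the law of $\pi^\xi$. By the triangle inequality, its error term satisfies
\[
I_{t,s}\le\frac2n\sum_i\Big(\E\,d^2\big(x_iQ_i^{\pi^\xi},x_iR_i^\xi\big)+\E\,d^2\big(x_iR_i^\xi,x_iR_i\big)\Big).
\]

For the first term, $R^\xi$ draws the $n-1$ opponents from the joint law of $(X_{s+1},\dots,X_{s+n-1})$ given $\xi$. The environment $Q^{\pi^\xi}$ draws them from the product of the marginals of that law. Let $\eta_s$ be the conditional entropy of $X_{s+1}$ given $X_1,\dots,X_s$. By exchangeability, $\eta_s$ is nonincreasing in $s$, and it lies in $[0,\ln|\Pi|]$. Data processing and $d^2\le\KL$ bound the first expectation by $\sum_{l=0}^{n-2}(\eta_s-\eta_{s+l})$. The sum of this bound over $s=0,\dots,S-1$ telescopes to at most $\frac{n^2}{2}\ln|\Pi|$.

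For $s<S$, the second expectation, averaged over $i$, is at most the mutual information between $(X_1,\dots,X_S)$ and $(i_t,v^t)$ given the past. By the chain rule, the expected sum of these informations over $t$ is at most $S\ln|\Pi|$.

With $S=\lceil n\sqrt T\rceil$, the average of $\E[I_{t,s}]$ over $t\in[T]$ and $0\le s<S$ is thus at most
\[
\frac{n^2\ln|\Pi|}{S}+\frac{2S\ln|\Pi|}{T}\le\frac{5n\ln|\Pi|}{\sqrt T}=:\bar I.
\]
Averaging Lemma~\ref{lem:round} with $\ell=(K/\bar I)^{2/3}$ gives $\E[\uavg]\ge-66(K^2\bar I)^{1/3}$, and $66\cdot5^{1/3}<113$.
\end{proof}

\subsection{Matching lower bounds}\label{app:lower}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $b=(n-2)w$, so that $N=4^b$, and let $\Delta=\frac12\min\{1,\sqrt{nDN/T}\}$. Strings are added in $\mathbb F_2^b$.

\emph{The game.} The seats are an announcer, a bank and $n-2$ clerks.
\begin{enumerate}
\item Chance announces a uniform context $\lambda\in[D]$.
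\item The bank and the clerks each secretly submit a string $g_j\in\mathbb F_2^b$. Let $\gamma$ be the sum of these $n-1$ strings. Each clerk also secretly submits a block of $w$ bits. Let $\beta'\in\mathbb F_2^b$ be the concatenation of the blocks.
\item If $\gamma\ne0$, the announcer is privately told $(\text{mismatch},\gamma)$. Otherwise it is privately told $(\text{match},r)$, where $r$ is a fresh uniform string.
\item The announcer publicly names a pair of strings. It is \emph{correct} if $\gamma\ne0$, or if $\gamma=0$ and the pair is $(g_{\mathrm{bank}},r+\beta')$.
\item Chance draws a sign in $\{-1,1\}$, with mean $\Delta$ if the announcer is correct and mean $0$ otherwise. The bank pays this amount to the announcer. Only these two seats see the sign, and the clerks receive $0$.
\end{enumerate}
A clerk has $b+w$ private bits, the bank has $b+1$, and the announcer has $b+2$. By Proposition~\ref{prop:pad}, this is a zero-sum game with $2^{b+w+1}=K$ types.

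\emph{The class.} A profile is indexed by a secret pair $(\alpha_\lambda,\beta_\lambda)$ for each context, so $|\Pi|=N^D$. The bank and the clerks submit $\alpha_\lambda$, and each clerk submits its block of $\beta_\lambda$. On a match, the announcer names $(\alpha_\lambda,r+\beta_\lambda)$. On a mismatch, it names $\alpha_\lambda+\gamma$ followed by a uniform string.

\emph{The other seats reveal nothing.} Suppose the learner is a clerk or the bank and submits $g$. Since $n-2$ is odd, $\gamma=g+\alpha_\lambda$. With or without a match, the learner hears $g$ followed by a uniform string. If the learner is the bank, the announcer is always correct, so the sign is independent with mean $\Delta$. In these seats the law of the learner's observations does not depend on the secrets. Its expected payoff is $0$ as a clerk and $-\Delta$ as the bank.

\emph{The announcer faces a bandit.} If the learner is the announcer, then $\gamma=0$ because $n-1$ is even. Say that naming $(\alpha,r+\beta)$ pulls the arm $(\alpha,\beta)$. Of the $N$ arms, the secret one has mean $\Delta$ and all others have mean $0$. Therefore every profile $x$ has
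\begin{equation}\label{eq:miss}
u(x)=-\frac\Delta n\,\Prob(x\text{ misses the secret arm as the announcer}).
\end{equation}

Draw the secrets uniformly. Fix a context $\lambda$ and the secrets of all other contexts. Let $P_a$ be the law of the learner's history when the secret arm of $\lambda$ is $a$. Let $P_0$ be the law when all arms of $\lambda$ have mean $0$ for the learner. Let $T_a$ count the pulls of $a$ in context $\lambda$. Then $\sum_a\E_0[T_a]=T/(nD)$, and the chain rule gives
\[
\KL(P_0\|P_a)=-\tfrac12\ln(1-\Delta^2)\,\E_0[T_a]\le\Delta^2\,\E_0[T_a].
\]
By the inequalities of Pinsker and Jensen, the probability that $\hat x$ pulls the secret arm in context $\lambda$ is at most
\[
\frac1N+\sqrt{\frac{T\Delta^2}{2nDN}}\le\frac14+\frac1{\sqrt8}<\frac23.
\]
So \eqref{eq:miss} gives $\E[u(\hat x)]\le-\Delta/(3n)$ on average over $\ps$. This is \eqref{eq:lower}, because $D=\ln|\Pi|/\ln N$. Each $x^t$ is an output based on fewer than $T$ rounds, so the same average bound holds for $\E[\uavg]$.

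For $w=1$ we have $N=K^2/16$, $\ln N\le n\ln4$ and $n=\log_2K$. The last claim follows from $24\sqrt{\ln4}<30$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower-ind}}

\begin{proof}
Write $K=2^{b+1}$ and $N=2^b\ge4$, and define $\Delta$ as above with $n=3$. The seats are an announcer, a bank and one clerk. Chance announces a uniform context $\lambda\in[D]$. In the last stage, the announcer and the clerk each secretly submit a $b$-bit string, and the announcer is correct if the strings agree. The payment is as in step 5 above. In the profile indexed by $(\alpha_\lambda)_{\lambda\in[D]}$, both submit $\alpha_\lambda$.

Each seat has at most $b+1$ private bits. The pads of Proposition~\ref{prop:pad} are independent, and the context can be drawn independently of $\omega$. So the deals are independent. As the clerk or the bank, the learner observes nothing that depends on the secrets, and it earns $0$ or $-\Delta$ respectively. As the announcer, it faces the same contextual bandit with $N$ arms. Equation~\eqref{eq:miss} and the derivation of \eqref{eq:lower} apply unchanged.
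\end{proof}

\end{document}
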